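\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Linear Bandits with Delay as Payoff: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhang2025} study linear bandits in which each loss is revealed after a delay proportional to the loss. Their main theorem bounds the regret of a phased elimination algorithm by a delay-free term plus the smaller of two delay overheads, each with its own proof. We give a single one-page proof of a sharper bound for their algorithm. With $D$ the maximum delay, we show that from round $8D$ after each restart, the action played in the $k$-th round has the same gap bound, of order $1/\sqrt{k}$, as it would without delay. Summing over $k$ gives all parts of the theorem at once. The argument never counts missing observations and uses nothing about the delays except that they are at most $D$. It also gives their contextual bound. The original statement needs one correction: a factor $\|a\|_2$ in the confidence widths must be removed or matched by an assumption on the noise. We prove the theorem in both forms and show that it is false otherwise.
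\end{abstract}

\section{Introduction}\label{sec:intro}

In many bandit problems the payoff is a duration, such as a recovery time or a network latency, and the learner finds it out only when it has elapsed. The feedback that has arrived by a given round is then a biased sample. \citet{tang2024} and \citet{schlisselberg2025} study this \emph{delay-as-payoff} model for multi-armed bandits.

\citet{zhang2025} extend the model to linear bandits. Consider $K$ actions in dimension $n$, horizon $T$, and maximum delay $D$. Let $d^\star$ be the expected delay of the best action, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. Their main result, Theorem~3.3,\footnote{Numbered results of \citet{zhang2025} refer to the arXiv version of February 2025.} is
\begin{equation}\label{eq:target}
\Reg\le \order(\min\{V_1,V_2\})+\log(d^\star)\cdot\order(\min\{W_1,W_2\}),
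\end{equation}
where
\begin{align*}
V_1&=\frac{n^2\log(KT)\log(T/n)\log(d^\star)}{\Delta_{\min}}, & V_2&=n\sqrt{T\log(d^\star)\log(KT)},\\
W_1&=nd^\star\log(T/n)+D\Delta_{\max}, & W_2&=D\Delta_{\max}\log(T/n).
\end{align*}
Their proof uses five lemmas, an imported tail bound on the number of missing observations, and a recursion between the regrets of consecutive epochs. Most of this is needed only for $W_1$.

\paragraph{Contributions.}
Both $W_1$ and $W_2$ are at least $D\Delta_{\max}$, and this smaller overhead turns out to be easier to prove than either.
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:linear}, we prove \eqref{eq:target} with $\min\{W_1,W_2\}$ replaced by $D\Delta_{\max}$ and without the factor $\log(T/n)$ in $V_1$. The whole proof is Section~\ref{sec:analysis}, and its only tools are the Azuma--Hoeffding and Cauchy--Schwarz inequalities. The algorithm is that of \citet{zhang2025}, up to a treatment of ties and a correction to the confidence widths. Appendix~\ref{app:linear} shows that this correction is necessary.
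\item In Section~\ref{sec:contextual}, we apply the same argument to random action sets and recover their contextual bound (their Theorem~4.1), with the same two improvements.
\end{itemize}

\paragraph{Related works.}
For delays independent of the payoff, additive delay penalties are proved by \citet{joulani2013} for multi-armed bandits and by \citet{howson2023} for generalized linear bandits. \citet{vakili2023} and \citet{yang2023} remove the dimension from the penalty by adding a waiting period to every batch of a batched algorithm. Charging for each of these periods leads to an overhead like $W_2$.

For payoff-dependent delays, \citet{lancewicki2021} replace missing payoffs by their extreme values. \citet{schlisselberg2025} add a doubling guess of the optimal loss and an estimator built from pulls that are at least $D$ rounds old. \citet{zhang2025} combine these devices with volumetric spanners.

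The closest later work is \citet{schlisselberg2026}. They show that regret $\Omega(D)$ can be unavoidable in linear bandits with delay as payoff, even when $d^\star=0$. For loss-independent stochastic delays they prove regret of order $\sqrt{nT\log(KT)}$ plus the largest mean delay. Holding each loss back until it is $D$ rounds old makes the delay constant, so a worst-case overhead $\order(D)$, with a better leading term than $V_2$, already follows from their work. That bound is for a different algorithm and involves neither $\Delta_{\min}$ nor $\Delta_{\max}$, so it does not imply \eqref{eq:target}. Its proof uses balanced optimal designs, least squares, and a tail bound on random phase lengths.

Our proof follows the standard analysis of phased elimination \citep{auer2010,lattimore2020}. The validity of the confidence bounds and the two cases for the guess also appear in \citet{zhang2025}, and we reprove them. What we change is how the delay is charged.

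\section{Preliminary}\label{sec:pre}

Let $\Theta=\{v\in\R^n_+:\|v\|_2\le1\}$, write $x\vee y=\max\{x,y\}$, and assume $T\ge2$. In asymptotic bounds, including \eqref{eq:target}, $\log x$ stands for $1\vee\log x$. For intervals $I_i$ and reals $\lambda_i$, we write $\sum_i\lambda_iI_i=\{\sum_i\lambda_iy_i:y_i\in I_i\}$. This is an interval of length $\sum_i|\lambda_i|\,|I_i|$.

\paragraph{Non-contextual stochastic linear bandits.}
The learner knows $T$, $D>0$, and a set $\calA\subset\Theta$ of $K$ actions. Action $a$ has mean loss $\mu_a=\inner{a,\theta}$ for an unknown $\theta\in\Theta$. In round $t$ the learner plays $a_t$ and incurs $u_t=\mu_{a_t}+\eta_t\in[0,1]$, where $\eta_t$ has mean zero given $a_t$ and all earlier actions and losses. The value $u_t$ is revealed at the end of round $\lceil t+Du_t\rceil$. Fix an optimal action $a^\star$ and put
\[
\mu^\star=\mu_{a^\star},\qquad d^\star=D\mu^\star,\qquad \Delta_a=\mu_a-\mu^\star,\qquad \Reg=\E\Big[\sum_{t=1}^T\Delta_{a_t}\Big].
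\]

We call $\sigma:\calA\to(0,1]$ a \emph{noise scale} if, under the same conditioning, $\E[e^{s\eta_t}]\le e^{s^2\sigma(a_t)^2/2}$ for all real $s$. Since $u_t\in[0,1]$, Hoeffding's lemma shows that \emph{$\sigma\equiv1$ is a noise scale in every instance}. If $\hat\mu$ is the average loss over $c$ pulls of $a$ whose rounds are fixed in advance, the Azuma--Hoeffding inequality states that
\begin{equation}\label{eq:hoeffding}
\Pr\big(|\hat\mu-\mu_a|\ge\beta\sigma(a)/\sqrt{c}\,\big)\le2e^{-\beta^2/2}\qquad\text{for all }\beta>0.
\end{equation}

\paragraph{Contextual stochastic linear bandits.}
Here round $t$ begins with a finite set $\calA_t\subset\Theta$, drawn independently of the past from a fixed unknown distribution, and the learner must choose $a_t\in\calA_t$. Losses and delays are as above, and $\Reg=\E\big[\sum_{t=1}^T(\inner{a_t,\theta}-\min_{a\in\calA_t}\inner{a,\theta})\big]$.

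\section{First Step: Non-Contextual Linear Bandits}\label{sec:linear}

The algorithm of \citet{zhang2025} eliminates actions in epochs of doubling length. It keeps a guess $B$ of $\mu^\star$, and when no action is left it doubles $B$ and restarts. We call the rounds spent with one value of $B$ a \emph{run}.

\paragraph{Challenges}
When an epoch ends, the losses of its last $D$ rounds may be missing. The original analysis subtracts these rounds from the sample size and pays $D\Delta_{\max}$ for them in every epoch, which gives $W_2$. To separate $D\Delta_{\max}$ from the number of epochs, it then makes a second argument. This bounds the number of missing losses by the mean losses of the actions played, and bounds those means by the regret itself, which gives $W_1$.

\paragraph{Our ideas}
There is no need to pay in every epoch. An epoch of length at least $2D$ has received the whole of its first half, so delay widens its confidence intervals by a factor of at most $\sqrt2$. The shorter epochs have total length $\order(D)$, because the lengths double. Delay therefore costs $\order(D)$ rounds at the start of a run, and only a constant factor afterwards.

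\medskip
To state the algorithm we recall the following notion.

\begin{definition}[Volumetric spanner, \citealp{hazan2016}]
A list $b_1,\dots,b_s$ of elements of $\calA$ is a \emph{volumetric spanner} of $\calA$ if each $a\in\calA$ equals $\sum_i\lambda_i^{(a)}b_i$ for some coefficients with $\|\lambda^{(a)}\|_2\le1$.
\end{definition}

\begin{proposition}[\citealp{bhaskara2023}]
Every nonempty finite subset of $\R^n$ has a volumetric spanner with at most $3n$ entries, and one can be computed in polynomial time.
\end{proposition}

This proposition is needed only for the algorithm to be well defined. We repeat entries if necessary so that every spanner has exactly $3n$ of them, and keep separate statistics for each entry.

\begin{algorithm}[ht]
\caption{Phased elimination with delay as loss \citep{zhang2025}}\label{alg:main}
Input: $D$, $\calA$, $\beta>0$, and $\sigma:\calA\to(0,1]$. Initially $B=1/D$.

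Each run starts with $\calA_1=\calA$ and does the following in epochs $m=1,2,\dots$
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Play a spanner $b_1,\dots,b_{3n}$ of $\calA_m$ cyclically for $L_m=3n\cdot2^m$ rounds.
\item Let $\hat\mu_i^-$ and $\hat\mu_i^+$ be the averages of the $2^m$ losses of entry $i$, with missing losses replaced by $0$ and by $1$ respectively. Let $\hat\mu_i^F$ be the average over the $c_i$ pulls of entry $i$ made at least $D$ rounds before the last round of the epoch. Set
\[
I_{i,1}=\Big[\hat\mu_i^--\tfrac{\beta\sigma(b_i)}{\sqrt{2^m}},\ \hat\mu_i^++\tfrac{\beta\sigma(b_i)}{\sqrt{2^m}}\Big],\qquad
I_{i,2}=\Big[\hat\mu_i^F-\tfrac{\beta\sigma(b_i)}{\sqrt{c_i}},\ \hat\mu_i^F+\tfrac{\beta\sigma(b_i)}{\sqrt{c_i}}\Big],
\]
with $I_{i,2}=\R$ if $c_i=0$.
\item For $a\in\calA_m$, let $J_1(a)=\sum_i\lambda_i^{(a)}I_{i,1}$ and $J_2(a)=\sum_i\lambda_i^{(a)}I_{i,2}$, and set
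\[
\LCB_m(a)=\inf J_1(a)\vee\inf J_2(a),\qquad \UCB_m(a)=\sup J_2(a).
\]
\item Set $\tau_m=\min\{B,\ \min_{a\in\calA_m}\UCB_m(a)\}$ and $\calA_{m+1}=\{a\in\calA_m:\LCB_m(a)\le\tau_m\}$.
\item If $\calA_{m+1}=\emptyset$, double $B$ and start a new run.
\end{enumerate}
\end{algorithm}

With $\sigma(a)=\|a\|_2$, Algorithm~\ref{alg:main} is their Algorithm~1 in interval notation.\footnote{Their rule also eliminates $a$ when $\LCB_m(a)=\tau_m$. This lets the zero vector eliminate itself, so we keep ties. If $0\notin\calA$, our proof covers their rule too: each $\lambda^{(a)}$ is then nonzero, so both inequalities in \eqref{eq:valid} are strict and $a^\star$ still survives when $B\ge\mu^\star$.} Their Lemma~A.2 applies \eqref{eq:hoeffding} with this $\sigma$, and so tacitly takes $\|a\|_2$ to be a noise scale. This is true when all actions have norm at least $1/2$, but not in general, and without it \eqref{eq:target} can fail (Proposition~\ref{prop:counter}). We therefore allow any noise scale. The choice $\sigma(a)=\|a\|_2$ gives the printed widths under the tacit assumption, and $\sigma\equiv1$ covers every instance with no added assumption.

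\paragraph{Theoretical performance}
The bound has explicit constants.

\begin{theorem}\label{thm:main}
Let $\beta=\sqrt{2\log(KT^3)}$, $C=34n\beta$, and $R=1+\lceil\log_2(d^\star\vee1)\rceil$. Algorithm~\ref{alg:main} with $\sigma\equiv1$, or with any other noise scale, satisfies
\[
\Reg\le\min\Big\{\frac{2C^2R}{\Delta_{\min}},\ 2C\sqrt{RT}\Big\}+8RD\Delta_{\max}+1.
\]
\end{theorem}

Since $C^2=\order(n^2\log(KT))$, $R=\order(\log d^\star)$, and $D\Delta_{\max}\le\min\{W_1,W_2\}$, this implies \eqref{eq:target}.

\subsection{Analysis}\label{sec:analysis}

We now prove Theorem~\ref{thm:main} in full.

\paragraph{Step 1: the confidence bounds are valid.}
For each entry $i$ of an epoch, consider $\hat\mu_i^F$ (if $c_i>0$) and the average of all its $2^m$ losses, received or not. The latter lies in $[\hat\mu_i^-,\hat\mu_i^+]$. The rounds in both averages are fixed when the epoch starts, so \eqref{eq:hoeffding} applies conditionally on the past. A complete epoch has at most $6n$ such averages and at least $6n$ rounds, so there are at most $T$ averages in all. Hence, except with probability $2Te^{-\beta^2/2}\le1/T$, every $\mu_{b_i}$ lies in the interior of both $I_{i,1}$ and $I_{i,2}$. The exceptional event adds at most $1$ to the regret, and we assume from now on that it does not occur. Since $\mu_a=\sum_i\lambda_i^{(a)}\mu_{b_i}$, every complete epoch satisfies
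\begin{equation}\label{eq:valid}
\LCB_m(a)\le\mu_a\le\UCB_m(a)\qquad\text{for all }a\in\calA_m.
\end{equation}
In a run with $B\ge\mu^\star$ this gives $\LCB_m(a^\star)\le\mu^\star\le\tau_m$, so $a^\star$ is never eliminated and the run is the last one. As $B$ starts at $1/D$ and doubles, there are at most $R$ runs.

\paragraph{Step 2: the gap in a single round.}
We claim that the action $a$ played in the $k$-th round of any run satisfies
\begin{equation}\label{eq:key}
\Delta_a\le C/\sqrt{k}\qquad\text{whenever }k\ge8D.
\end{equation}
In the first epoch $k\le6n\le C^2$, so this is trivial. Suppose the round lies in epoch $m+1$, with $m\ge1$. Then $k\le L_1+\dots+L_{m+1}<4L_m$, so $L_m>k/4\ge2D$. Every pull in the first half of epoch $m$ is thus at least $D$ rounds old when that epoch ends, and $c_i\ge L_m/(6n)\ge k/(24n)$ for all $i$. For each $b\in\calA_m$ we have $\|\lambda^{(b)}\|_1\le\sqrt{3n}$, and so
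\begin{equation}\label{eq:width}
\UCB_m(b)-\LCB_m(b)\le|J_2(b)|\le2\beta\sqrt{3n}\sqrt{\frac{24n}{k}}\le\frac{C}{2\sqrt{k}}=:w.
\end{equation}
Next, $\tau_m\le\mu^\star+w$. Indeed, either $\tau_m\le B<\mu^\star$, or $a^\star\in\calA_m$ by Step~1 and $\tau_m\le\UCB_m(a^\star)\le\mu^\star+w$. Since $a$ survived epoch $m$, \eqref{eq:valid} and \eqref{eq:width} give
\[
\mu_a\le\LCB_m(a)+w\le\tau_m+w\le\mu^\star+2w,
\]
which is \eqref{eq:key}.

\paragraph{Combining everything.}
Consider a run of $N$ rounds. The rounds with $k<8D$ cost at most $8D\Delta_{\max}$ in total. By \eqref{eq:key}, any other round with a positive gap has $k\le C^2/\Delta_{\min}^2$. These rounds cost at most
\begin{equation}\label{eq:sum}
\sum_{1\le k\le\min\{N,\,C^2/\Delta_{\min}^2\}}\frac{C}{\sqrt{k}}\le\min\Big\{\frac{2C^2}{\Delta_{\min}},\ 2C\sqrt{N}\Big\}.
\end{equation}
There are at most $R$ runs, and their lengths $N_r$ satisfy $\sum_r\sqrt{N_r}\le\sqrt{RT}$. Adding over the runs proves the theorem. \qed

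\begin{remark}
The proof draws no benefit from the guess $B$ or the intervals $I_{i,1}$. If we set $B=\infty$ and $I_{i,1}=\R$, there is only one run, and Theorem~\ref{thm:main} holds with $R=1$. All factors $\log(d^\star)$ then disappear, and the overhead is $8D\Delta_{\max}$. This holds for arbitrary delays in $[0,D]$, however they depend on the losses.
\end{remark}

\section{Extension to Contextual Linear Bandits}\label{sec:contextual}

For random action sets, \citet{zhang2025} use the reduction of \citet{hanna2023}, which treats each candidate parameter as an action. For $\phi\in\Theta$, let $\pi_\phi(\calA)=\argmin_{a\in\calA}\inner{a,\phi}$, with a fixed rule for ties. Let $\Theta'\subset\Theta$ be a $1/T$-cover of $\Theta$ in Euclidean norm. In this section $K=|\Theta'|\le(3T)^n$. Algorithm~\ref{alg:ctx} is their Algorithm~2 with $\delta=1/T^2$ and with the corrected subroutine.

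\begin{algorithm}[ht]
\caption{Reduction to a fixed action set \citep{hanna2023,zhang2025}}\label{alg:ctx}
Play arbitrarily in round $1$. In block $j=1,2,\dots$, consisting of rounds $2^{j-1}+1,\dots,2^j$:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Give each $\phi\in\Theta'$ the feature vector $x_\phi=2^{1-j}\sum_{t\le2^{j-1}}\pi_\phi(\calA_t)$.
\item Set $\varepsilon_j=\min\{1,\,2\sqrt{\log(KT^3)/2^j}\}$ and $\gamma_j=2\sqrt{3n}\,\varepsilon_j$.
\item Start Algorithm~\ref{alg:main} afresh on the actions $\phi\in\Theta'$ with these features, $\beta=\sqrt{2\log(KT^3)}$, and $\sigma\equiv1$. Relax its test for keeping an action to $\LCB_m(\phi)\le\tau_m+2\gamma_j$.
\item When it selects $\phi_t$ in round $t$, play $a_t=\pi_{\phi_t}(\calA_t)$.
\end{enumerate}
\end{algorithm}

\paragraph{Guarantees and Analysis}
Put $\mu_\phi=\E[\inner{\pi_\phi(\calA_t),\theta}]$, $\mu^\star=\mu_\theta$, $d^\star=D\mu^\star$, and $\Delta_\phi=\mu_\phi-\mu^\star\ge0$. Let $\Delta_{\min}$ be the smallest positive value of $\Delta_\phi$ over $\Theta'$, and $\Delta_{\max}$ the largest value.

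\begin{theorem}\label{thm:ctx}
Algorithm~\ref{alg:ctx} satisfies
\begin{align*}
\Reg=\order\Big(n\sqrt{T\log T}
&+\min\Big\{\frac{n^3\log^2(T)\log(d^\star)}{\Delta_{\min}},\ n^{3/2}\sqrt{T\log(T)\log(d^\star)}\Big\}\\
&+D\Delta_{\max}\log(T)\log(d^\star)\Big).
\end{align*}
\end{theorem}

This implies Theorem~4.1 of \citet{zhang2025}, where the gap-dependent term has an extra factor $\log(T/n)$ and the last term has $\min\{W_1,W_2\}$ in place of $D\Delta_{\max}$. The proof, in Appendix~\ref{app:ctx}, carries an error of order $\gamma_j$ through Section~\ref{sec:analysis}.

\section{Conclusion}

The regret bounds of \citet{zhang2025} for delay as loss follow from the delay-free analysis once the first $8D$ rounds of each run are set aside. They do not depend on the delay being proportional to the loss. In multi-armed bandits that proportionality can bring the overhead down to about $d^\star$ \citep{schlisselberg2025}, while for general linear bandits it cannot \citep{schlisselberg2026}. It would be interesting to know which action sets allow such a gain.

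\appendix

\section{Omitted Details in Section~\ref{sec:linear}}\label{app:linear}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that bounded losses alone do not justify widths proportional to $\|a\|_2$. The reason is that a Bernoulli loss with mean of order $\|a\|_2$ has standard deviation of order $\sqrt{\|a\|_2}$.

\begin{proposition}\label{prop:counter}
For every large $T$ there is an instance with $n=K=d^\star=2$ on which Algorithm~\ref{alg:main}, with $\sigma(a)=\|a\|_2$, $\beta=\sqrt{2\log(KT^3)}$, and either rule for ties, has regret at least $T^{1-o(1)}$, while the right side of \eqref{eq:target} is polylogarithmic in $T$.
\end{proposition}

\begin{proof}
Let $x=1/C$, with $C$ as in Theorem~\ref{thm:main}, so that $1/x$ is of order $\sqrt{\log T}$. Take the actions $a=(x,0)$ and $a'=(0,x)$, with $\theta=(1/2,3/4)$ and $D=4/x$. The losses of $a$ are independent Bernoulli variables with mean $x/2$, and the loss of $a'$ is always $3x/4$. Then $a$ is optimal, $d^\star=2$, and $\Delta_{\min}=\Delta_{\max}=x/4$. In particular, $V_1$ and $W_2$ are polylogarithmic in $T$.

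Compare this with the noiseless instance with parameter $(1/x,3/4)$, in which $a$ always has loss $1$. This parameter is outside $\Theta$, but the losses lie in $[0,1]$ and their means are linear, which is all that Section~\ref{sec:analysis} requires. With no noise, \eqref{eq:valid} holds surely. The optimal action is now $a'$, with delay $3$, so there are at most three runs. Since $\sigma\equiv x$, the width in \eqref{eq:width} gains a factor $x$. A round with $k\ge8D$ is past the first epoch of its run, so its gap is at most $xC/\sqrt{k}=1/\sqrt{k}<1/2$. The gap of $a$ is $1-3x/4>1/2$. Hence $a$ is played at most $24D$ times.

In the original instance, the first $\lfloor24D\rfloor$ losses of $a$ all equal $1$ with probability at least $(x/2)^{24D}$. On this event the algorithm behaves exactly as in the noiseless instance. Therefore
\[
\Reg\ge(x/2)^{24D}\,(T-24D)\,\frac{x}{4}=T\exp\big(-\order(\sqrt{\log T}\,\log\log T)\big).\qedhere
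\]
\end{proof}

\section{Omitted Details in Section~\ref{sec:contextual}}\label{app:ctx}

\begin{proof}[Proof of Theorem~\ref{thm:ctx}]
Given the past before $\calA_t$ is drawn, the loss in a round $t\ge2$ lies in $[0,1]$ and has mean $\mu_{\phi_t}$. Hence $\Reg\le1+\E[\sum_{t=2}^T\Delta_{\phi_t}]$. As in Step~1, except with probability $1/T$, we have $\mu_{b_i}\in I_{i,1}\cap I_{i,2}$ for every spanner entry $b_i\in\Theta'$ in every complete epoch. Also, Hoeffding's inequality shows that in block $j$ the bound $|\inner{x_\phi,\theta}-\mu_\phi|\le\varepsilon_j$ fails with probability at most $2(KT^3)^{-4}$. So it holds for all $\phi\in\Theta'$ and all blocks, except with probability $1/T$. The two exceptional events add at most $2$ to the regret, and we exclude them.

Fix a block $j$ and write $\gamma=\gamma_j$. Since $x_\phi=\sum_i\lambda_i^{(\phi)}x_{b_i}$, we have $|\mu_\phi-\sum_i\lambda_i^{(\phi)}\mu_{b_i}|\le(1+\sqrt{3n})\varepsilon_j\le\gamma$. In place of \eqref{eq:valid}, every active $\phi$ therefore satisfies
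\[
\LCB_m(\phi)-\gamma\le\mu_\phi\le\UCB_m(\phi)+\gamma.
\]
Let $\phi^\circ$ minimize $\mu_\phi$ over $\Theta'$. Some $\phi\in\Theta'$ is within $1/T$ of $\theta$, and $\pi_\phi$ picks a $2/T$-optimal action from every action set. Thus $\mu_{\phi^\circ}\le\mu^\star+2/T\le\mu^\star+\gamma$, where the last step uses $2^j<2T$. In a run with $B\ge\mu^\star$ we get
\[
\tau_m\ge\mu_{\phi^\circ}-\gamma\ge\LCB_m(\phi^\circ)-2\gamma,
\]
so $\phi^\circ$ is never eliminated. The block has at most $R=1+\lceil\log_2(d^\star\vee1)\rceil$ runs.

Suppose $\phi$ is selected in the $k$-th round of a run, with $k\ge8D$, and that this round lies in epoch $m+1\ge2$. The width bound \eqref{eq:width} is unchanged, with $C=34n\beta$. Either $B<\mu^\star$ or $\phi^\circ$ is active, and in both cases $\tau_m\le\mu^\star+w+2\gamma$. Since $\phi$ survived epoch $m$,
\[
\mu_\phi\le\LCB_m(\phi)+w+\gamma\le\tau_m+w+3\gamma\le\mu^\star+2w+5\gamma.
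\]
So $\Delta_\phi\le C/\sqrt{k}+5\gamma$, which also holds trivially in the first epoch. Every round with $k\ge8D$ thus has gap at most $10\gamma$ or at most $2C/\sqrt{k}$. Summing the rounds of the second kind as in \eqref{eq:sum}, with $2C$ in place of $C$, bounds the regret of the block by
\[
10\gamma_j2^{j-1}+\min\Big\{\frac{8C^2R}{\Delta_{\min}},\ 4C\sqrt{R\,2^{j-1}}\Big\}+8RD\Delta_{\max}.
\]
Finally, $\log K=\order(n\log T)$ gives $\gamma_j2^j=\order(n\sqrt{2^j\log T})$ and $C^2=\order(n^3\log T)$. Adding over $j\le\lceil\log_2T\rceil$ proves the theorem.
\end{proof}

\end{document}
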